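\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}

\title{Optimal Linear Rates for Bilinear Saddle Point Problems with Unknown Curvature and Unknown Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinearly coupled convex-concave problems in which each of the two objectives becomes strongly convex after adding a quadratic penalty built from the coupling operator. For smooth problems, this holds exactly when the solution is a Lipschitz function of linear perturbations; neither objective need be strongly convex. We give a first order method that is told only upper bounds on the two gradient Lipschitz constants and on the norm of the coupling. When the condition numbers are at least $4$, its total number of oracle calls matches the lower bound for methods that know all the parameters, up to an absolute factor and for every relative accuracy $\eps\le 1/2$. A variant attains the optimal counts for the two gradients and for the coupling simultaneously, apart from additive terms independent of $\eps$. For deterministic span methods, we show that such a term in the gradient counts is unavoidable. The results apply to affinely constrained minimization. In contrast, for merely convex problems, no deterministic method attains the classical bound involving the product of the primal and dual distances to a solution when these distances are unknown.
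\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \mathcal L(x,y)=f(x)+p(x)+\ip{Ax}{y}-g(y)-q(y)
\end{equation}
in real Hilbert spaces. The functions $f$ and $g$ are convex, with Lipschitz gradients of constants $L_f,L_g>0$, and the linear operator $A$ has norm at most $L_A>0$. The functions $p$ and $q$ are proper, lower semicontinuous and convex, and are accessed through their proximal maps. We call the problem \emph{smooth} if $p=q=0$. Our aim is to determine what it costs not to know the strong convexity parameters and the small singular values of $A$, on which the best linear rate depends.

\subsection*{Inertial Dynamics without the Strong Convexity Parameter}
Nesterov's method for convex minimization is modeled by an inertial system with damping $\alpha/t$ \cite{SBC}, to which one can add a Hessian-driven damping \cite{APR}. On strongly convex functions the method converges linearly, although it does not use the modulus \cite{LSY}. Coefficients that are prescribed independently of the modulus cannot give the \emph{accelerated} linear rate \cite{AS}. That rate is recovered by feedback: one guesses the modulus, and lowers the guess when progress is too slow \cite{Nes13,LOZ}.

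For smooth saddle point problems, Wang and Peypouquet \cite{WP} add a Hessian-driven damping to the system of \cite{ZDC}:
\begin{equation}\label{PD}\tag{PD-AVD-H}
\begin{aligned}
\ddot x+\tfrac{\alpha}{t}\dot x+\beta_f\nabla^2f(x)\dot x+\left(\gamma+\tfrac rt\right)\nabla_x\mathcal L(x,y+\theta t\dot y)&=0,\\
\ddot y+\tfrac{\alpha}{t}\dot y+\beta_g\nabla^2g(y)\dot y-\left(\gamma+\tfrac rt\right)\nabla_y\mathcal L(x+\theta t\dot x,y)&=0.
\end{aligned}
\end{equation}
If $f$ and $g$ are strongly convex with unknown parameters $\mu_f,\mu_g$, they prove that the primal dual gap is $\mathcal O(t^{1-\alpha})$. Their linear rate uses both parameters, and their rate under affine constraints is $\mathcal O(t^{-2})$. These results are our starting point.

\subsection*{Optimal Methods for Saddle Point Problems}
Linear convergence does not require $f$ and $g$ to be strongly convex \cite{KGR}. Suppose that $\|Ax\|\ge\sigma_x\|x\|$ and $\|A^*y\|\ge\sigma_y\|y\|$, allow any of $\mu_f,\mu_g,\sigma_x,\sigma_y$ to vanish, and set
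\begin{equation}\label{KB}
\delta_x=\mu_f+\sigma_x^2/L_g,\qquad \delta_y=\mu_g+\sigma_y^2/L_f.
\end{equation}
For a positive pair $\delta=(\delta_x,\delta_y)$ and $z=(x,y)$, write
\[
\kappa_f=\frac{L_f}{\delta_x},\qquad \kappa_g=\frac{L_g}{\delta_y},\qquad
\kappa_A=\frac{L_A}{\sqrt{\delta_x\delta_y}},\qquad
\|z\|_\delta^2=\delta_x\|x\|^2+\delta_y\|y\|^2 .
\]
Given the initial point $z_0$ and the solution $z^*$, we call $z$ \emph{$\eps$-accurate} if $\|z-z^*\|_\delta\le\eps\|z_0-z^*\|_\delta$. Let $N_f$ and $N_g$ count the evaluations of $\nabla f$ and $\nabla g$, and $N_A$ the products with $A$ and $A^*$. For smooth problems, Kovalev and Borodich \cite{KB} identified the optimal orders of these counts as
\begin{equation}\label{opt}
\sqrt{\kappa_f}\log\frac1\eps,\qquad \sqrt{\kappa_g}\log\frac1\eps,\qquad \kappa_A\log\frac1\eps .
\end{equation}
Their lower bounds concern linear span methods, under mild restrictions on the parameters, and extend those of \cite{ZHZ,SCKR}; see also \cite{LG} for single loop methods. If $\kappa_f,\kappa_g,\kappa_A\ge4$, each quantity in \eqref{opt} is, up to an absolute factor, a worst case lower bound for \emph{arbitrary} methods and every $\eps\le1/2$, already for $\delta=(\mu_f,\mu_g)$ \cite[Theorem 2.3]{PDD}.

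The optimal methods are tuned to $\delta_x$ and $\delta_y$. Guessing two parameters raises a difficulty that is absent in minimization: when progress is slow, one must decide which guess is wrong. In practice, primal and dual step sizes are adjusted by balancing residuals or displacements \cite{HYW,GLY,PDLP}. We know of no optimality guarantee for these rules. For general strongly convex-strongly concave problems with a single smoothness constant $L$, Ke, Mei and Zhang \cite{KMZ} give a parameter-free method of complexity $\mathcal O\big(\frac{L}{\sqrt{\mu_f\mu_g}}\log\frac1\eps\big)$, plus an additive cost for the parameter search. This bound requires $\mu_f,\mu_g>0$ and does not distinguish the three oracles.

\subsection*{Our contribution}
Set $\rho_x=1/L_g$ if $q=0$, and $\rho_x=0$ otherwise. Set $\rho_y=1/L_f$ if $p=0$, and $\rho_y=0$ otherwise. We assume that, for some unknown $\delta_x\in(0,L_f]$ and $\delta_y\in(0,L_g]$,
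\begin{equation}\label{H}\tag{H}
\begin{aligned}
&f+p+\tfrac{\rho_x}{2}\|A\cdot\|^2&&\text{is $\delta_x$-strongly convex},\\
&g+q+\tfrac{\rho_y}{2}\|A^*\cdot\|^2&&\text{is $\delta_y$-strongly convex}.
\end{aligned}
\end{equation}
Penalties of this kind appear in the algorithm of \cite{KB}; here they enter only the analysis. For smooth problems the constants \eqref{KB}, if positive, satisfy \eqref{H} after truncation at $L_f$ and $L_g$. The condition also covers problems for which they vanish (Remark \ref{R:class}). From now on, condition numbers and accuracy refer to any pair $\delta$ satisfying \eqref{H}. Our method is given only $L_f$, $L_g$ and $L_A$.
\begin{itemize}
\item It reaches accuracy $\eps$ with $\mathcal O\big((\sqrt{\kappa_f}+\sqrt{\kappa_g}+\kappa_A)\log\frac1\eps\big)$ oracle calls in total, with no additional search cost (Theorem \ref{T:total}).

\item A variant attains the three counts \eqref{opt} at once, up to additive terms independent of $\eps$, when $\kappa_A\ge1$. For instance, $N_f=\mathcal O\big(\sqrt{\kappa_f}\log\frac{\kappa_g}{\eps}\big)$ (Theorem \ref{T:separate}). This includes affinely constrained problems with unknown modulus and unknown smallest positive singular value (Corollary \ref{C:affine}).

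\item A deterministic span method with our bound on $N_g$ must pay the additive term $\sqrt{\kappa_f}\log\kappa_g$ in $N_f$, for arbitrarily large $\kappa_g$ (Theorem \ref{T:log}).

\item In the merely convex case, a deterministic method with $N$ queries cannot adapt in the same way to the primal and dual distances to a solution: it can lose a factor of order $N$ (Theorem \ref{T:dist}).
\end{itemize}
The method is an inexact proximal point iteration \cite{Roc} with one weight for each player. Section \ref{S:fixed} computes its steps by discretizing inertial dynamics with a separate clock for each oracle. Section \ref{S:adaptive} shows that a slow step identifies a weight that can safely be halved. The two negative results are in Section \ref{S:limits}.

Throughout, $0<\eps\le1/2$, and $\lesssim$ hides absolute constants only. Condition \eqref{H} is in force in Sections \ref{S:fixed} and \ref{S:adaptive}.

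\section{Primal Dual Steps I: Fixed Weights}\label{S:fixed}

\subsection{The Saddle Operator}
For $z=(x,y)$, put
\[
F(z)=f(x)+g(y),\qquad \Phi(z)=p(x)+q(y),\qquad Jz=(A^*y,-Ax).
\]
The operator $J$ is skew, and the saddle points are the zeros of the maximally monotone operator $T=\nabla F+J+\partial\Phi$. A pair of positive weights $a=(a_x,a_y)$ acts by $az=(a_xx,a_yy)$ and defines the norm $\|z\|_a^2=\ip{az}{z}$. Pairs are compared and inverted componentwise, and $L=(L_f,L_g)$.

Let $R_az$ be the unique $w$ such that $a(z-w)\in Tw$, and set
\[
e_a(z)=\|z-R_az\|_a .
\]
Both $R_a$ and $I-R_a$ are nonexpansive for $\|\cdot\|_a$ \cite{BC}. In particular, $e_a(z)\le\|z-z^*\|_a$ whenever $0\in Tz^*$.

\begin{lemma}\label{L:pair}
Let $r\in Tz$ and $r'\in Tz'$, and write $\Delta z=z-z'$, $\Delta r=r-r'$. Then
\begin{equation}\label{pair}
\|\Delta z\|_\delta^2\le3\ip{\Delta r}{\Delta z}+2\|\Delta r\|_{L^{-1}}^2
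\qquad\text{and}\qquad
\|\Delta z\|_\delta\le4\|\Delta r\|_{\delta^{-1}}.
\end{equation}
\end{lemma}

\begin{proof}
The numbers $P=\ip{\Delta r_x-A^*\Delta y}{\Delta x}$ and $Q=\ip{\Delta r_y+A\Delta x}{\Delta y}$ are nonnegative by convexity, and $P+Q=\ip{\Delta r}{\Delta z}$. By \eqref{H},
\[
\delta_x\|\Delta x\|^2\le P+\rho_x\|A\Delta x\|^2 .
\]
If $q=0$, then $A\Delta x=\nabla g(y)-\nabla g(y')-\Delta r_y$, and cocoercivity gives $\|\nabla g(y)-\nabla g(y')\|^2\le L_gQ$. Hence
\[
\delta_x\|\Delta x\|^2\le P+2Q+2\|\Delta r_y\|^2/L_g ,
\]
which also holds if $q\ne0$, since then $\rho_x=0$. Adding the symmetric inequality for $\Delta y$ proves the first claim. As $\delta\le L$, it implies $\|\Delta z\|_\delta^2\le3\|\Delta r\|_{\delta^{-1}}\|\Delta z\|_\delta+2\|\Delta r\|_{\delta^{-1}}^2$, and the second claim follows.
\end{proof}

\begin{lemma}\label{L:prox}
Let $a\le L$ and $w=R_az$.
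\begin{enumerate}
\item[(i)] $\|w-R_aw\|_\delta^2\le2\big(e_a(z)^2-e_a(w)^2\big)$.
\item[(ii)] If $a/2\le a'\le a$, then $e_{a'}(z)\le\sqrt2\,e_a(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $d=z-w$ and $d'=w-R_aw$. We apply Lemma \ref{L:pair} at the points $w$ and $R_aw$, with $\Delta z=d'$ and $\Delta r=a(d-d')$. The claim follows from $a\le L$ and the identity
\begin{equation}\label{energy}
\|d\|_a^2-\|d'\|_a^2=2\ip{\Delta r}{\Delta z}+\|\Delta r\|_{a^{-1}}^2 .
\end{equation}

(ii) Put $d''=z-R_{a'}z$. Monotonicity gives $\ip{ad-a'd''}{d''-d}\ge0$, so that
\[
\|d\|_a^2+\|d''\|_{a'}^2\le\ip{(a+a')d}{d''}\le\tfrac{3}{\sqrt2}\|d\|_a\|d''\|_{a'} .
\]
The larger root of $1+t^2=3t/\sqrt2$ is $\sqrt2$.
\end{proof}

With $a=\delta$, part (i) reads $3e_\delta(R_\delta z)^2\le2e_\delta(z)^2$. The iterates of $R_\delta$ therefore converge to a zero $z^*$ of $T$, which is unique by \eqref{pair}.

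\begin{remark}
In the smooth case, $\ip{\Delta r}{\Delta z}$ is a discrete version of the dissipation $\ip{\nabla^2f(x)\dot x}{\dot x}+\ip{\nabla^2g(y)\dot y}{\dot y}$, through which \eqref{PD} benefits from unknown curvature. The last term of \eqref{energy} lets us benefit from unknown singular values as well.
\end{remark}

\begin{remark}\label{R:class}
For a smooth problem, \eqref{H} holds for some $\delta$ if, and only if, $T$ is bijective with a Lipschitz inverse. Indeed, \eqref{H} is unaffected by adding linear terms to $f$ and $g$, so it implies surjectivity, and \eqref{pair} gives the Lipschitz property. Conversely, if $T^{-1}$ is $c$-Lipschitz, comparing $(x,y)$ with $(x',y)$ gives
\[
c^{-2}\|x-x'\|^2\le L_f\ip{\nabla f(x)-\nabla f(x')}{x-x'}+\|A(x-x')\|^2,
\]
and similarly in $y$. For example, $f(x)=x_1^2/2$, $Ax=x_2$ and $g=0$ on $\R^2\times\R$ satisfy \eqref{H}, although $\delta_x=0$ in \eqref{KB}.
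\end{remark}

\subsection{Inertial Dynamics with Three Clocks}
Take $\alpha=3$, $\theta=1/2$, $\gamma=1$ and $\beta_f=\beta_g=r=0$ in \eqref{PD}. Let $s=(x,y)$ and $v=s+\frac t2\dot s$. With $t^2/4$ as the new time variable, the system becomes
\[
\dot v+\nabla F(s)+Jv=0,\qquad s(t)=\frac1t\int_0^tv .
\]
This suggests holding each of the forces $\nabla f$, $\nabla g$ and $J$ fixed on its own time grid, and giving each one its own difference quotient in place of $\dot v$. The construction below is a non-nested form of gradient sliding \cite{LO,KB}, with an extragradient correction \cite{Kor} for $J$.

Fix $a\le L$ and $z=(x,y)$. To approximate $R_az$, set $\tau=2048$ and
\[
n_f=\Big\lceil2\sqrt{\tau L_f/a_x}\Big\rceil,\qquad
n_g=\Big\lceil2\sqrt{\tau L_g/a_y}\Big\rceil,\qquad
n_A=\Big\lceil\tau L_A/\sqrt{a_xa_y}\Big\rceil .
\]
We construct a piecewise constant path $v=(v_x,v_y)$ on $[0,\tau)$, together with three families of affine maps.

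\smallskip
\emph{The clock of $f$.} Let $t_k=\tau k^2/n_f^2$ and $h_k=t_k-t_{k-1}$. Let $c_k$ and $\bar x_k$ be the means of $v_x$ over $[t_{k-1},t_k)$ and $[0,t_k)$, respectively, with $c_0=\bar x_0=x$. For $t\in[t_{k-1},t_k)$, define
\[
\xi_k=\frac{t_{k-1}\bar x_{k-1}+h_kc_{k-1}}{t_k},\qquad
G^f_t(x')=\nabla f(\xi_k)+\frac{a_x}{h_k}(x'-c_{k-1}).
\]

\emph{The clock of $g$.} Define $G^g_t$ in the same way from $g$, $n_g$, $a_y$, $v_y$ and $y$.

\emph{The clock of $A$.} Let $h=\tau/n_A$ and $\zeta_0=z$, and let $\bar v_k$ be the mean of $v$ over $[(k-1)h,kh)$. For $t$ in this interval, define $G^A_t$, and at its end define $\zeta_k$, by
\[
G^A_t(z')=J\zeta_{k-1}+\frac ah(z'-\zeta_{k-1}),\qquad
\zeta_k=\bar v_k-ha^{-1}J(\bar v_k-\zeta_{k-1}).
\]

The value $v=v(t)$ is the unique solution of
\begin{equation}\label{balance}
0\in\big(G^f_t(v_x),G^g_t(v_y)\big)+G^A_t(v)+a(v-z)+\partial\Phi(v).
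\end{equation}
Each map depends only on the path before the start of its current interval. Thus $v$ is computed cell by cell on the common refinement of the three grids, with one proximal step for $p$ and one for $q$ in each cell. The result is
\[
S_a(z)=\frac1\tau\int_0^\tau v(t)\,dt .
\]
One evaluation of $S_a$ requires
\begin{equation}\label{cost}
N_f\lesssim\sqrt{L_f/a_x},\qquad N_g\lesssim\sqrt{L_g/a_y},\qquad N_A\lesssim1+L_A/\sqrt{a_xa_y},
\end{equation}
and the number of proximal steps is at most a constant times the sum of these counts.

\subsection{Energy Estimations}

\begin{lemma}\label{L:inner}
For $a\le L$ and every $z$,
\begin{equation}\label{inner}
\|S_a(z)-R_az\|_a\le\tfrac1{32}\,e_a(z),\qquad \|S_a(z)-R_az\|_\delta\le e_a(z).
\end{equation}
\end{lemma}

\begin{proof}
Write $s=S_a(z)$, $\psi=\Phi+\frac12\|\cdot-z\|_a^2$ and $\Psi=F+\psi$. We first show that, for every $u$ in the domain of $\Phi$,
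\begin{equation}\label{gap}
\Psi(s)-\Psi(u)+\ip{Ju}{s-u}\le\|z-u\|_a^2/\tau .
\end{equation}
Take the inner product of \eqref{balance} with $v-u$ and integrate. The convexity of $\psi$ gives
\begin{equation}\label{sum}
\tau\big(\psi(s)-\psi(u)\big)+\int_0^\tau\Big[\ip{G^f_t(v_x)}{v_x-u_x}+\ip{G^g_t(v_y)}{v_y-u_y}+\ip{G^A_t(v)}{v-u}\Big]dt\le0 .
\end{equation}
On each interval of its own grid, each of the three integrands is a fixed convex function of $v$, so Jensen's inequality applies.

For $f$, the integral over the $k$th interval is at least
\begin{equation}\label{fpart}
h_k\ip{\nabla f(\xi_k)}{c_k-u_x}+a_x\ip{c_k-c_{k-1}}{c_k-u_x}.
\end{equation}
We have $t_k\bar x_k=t_{k-1}\bar x_{k-1}+h_kc_k$, hence $\bar x_k-\xi_k=\frac{h_k}{t_k}(c_k-c_{k-1})$. Also, $h_k^2/t_k\le4\tau/n_f^2\le a_x/L_f$. The descent inequality between $\xi_k$ and $\bar x_k$, followed by convexity, yields
\[
t_kf(\bar x_k)\le t_{k-1}f(\bar x_{k-1})+h_kf(u_x)+h_k\ip{\nabla f(\xi_k)}{c_k-u_x}+\frac{a_x}2\|c_k-c_{k-1}\|^2 .
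\]
Therefore \eqref{fpart} is at least $W_k-W_{k-1}$, where
\[
W_k=t_k\big(f(\bar x_k)-f(u_x)\big)+\frac{a_x}2\|c_k-u_x\|^2 .
\]
The first integral in \eqref{sum} is thus at least $\tau(f(s_x)-f(u_x))-\frac{a_x}2\|x-u_x\|^2$. The same argument applies to $g$.

For $A$, the integral over the $k$th interval is at least
\begin{align*}
&\ip{hJ\zeta_{k-1}+a(\bar v_k-\zeta_{k-1})}{\bar v_k-u}
=h\ip{J\bar v_k}{\bar v_k-u}+\ip{a(\zeta_k-\zeta_{k-1})}{\bar v_k-u}\\
&\quad=h\ip{Ju}{\bar v_k-u}+\tfrac12\big(\|\zeta_k-u\|_a^2-\|\zeta_{k-1}-u\|_a^2\big)
+\tfrac12\big(\|\bar v_k-\zeta_{k-1}\|_a^2-\|\zeta_k-\bar v_k\|_a^2\big).
\end{align*}
The last bracket is nonnegative, because $\|\zeta_k-\bar v_k\|_a\le\frac{hL_A}{\sqrt{a_xa_y}}\|\bar v_k-\zeta_{k-1}\|_a$ and $hL_A\le\sqrt{a_xa_y}$. The third integral in \eqref{sum} is thus at least $\tau\ip{Ju}{s-u}-\frac12\|z-u\|_a^2$. This proves \eqref{gap}.

Now let $w=R_az$, $e=e_a(z)$ and $d=s-w$. Since $-Jw\in\partial\Psi(w)$, the function
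\[
B(u)=\Psi(u)-\Psi(w)+\ip{Jw}{u-w}
\]
satisfies $B(u)\ge\frac12\|u-w\|_a^2$. For $u=w+\omega$, inequality \eqref{gap} becomes
\begin{equation}\label{gapB}
B(s)-B(w+\omega)+\ip{J\omega}{d}\le\|z-w-\omega\|_a^2/\tau .
\end{equation}
The choice $\omega=0$ gives $\|d\|_a^2\le2e^2/\tau$, which is the first claim.

For the second, take $\omega=\frac13(-\rho_yA^*d_y,\ \rho_xAd_x)$ and set $\Sigma=\rho_x\|Ad_x\|^2+\rho_y\|A^*d_y\|^2$. Then $\ip{J\omega}{d}=\Sigma/3$ and $\|\omega\|_L^2=\Sigma/9$. The vector $\omega$ vanishes in any block that has a nonzero proximal term. Hence $B(w+\omega)\le\frac12\|\omega\|_{L+a}^2\le\Sigma/9$. The right side of \eqref{gapB} is at most $2e^2/\tau+\Sigma/9$, so $B(s)+\Sigma/9\le2e^2/\tau$. Finally, \eqref{H} gives
\[
\|d\|_\delta^2\le2B(s)+\Sigma\le18e^2/\tau\le e^2 . \qedhere
\]
\end{proof}

\section{Primal Dual Steps II: Adaptive Weights}\label{S:adaptive}
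The method takes an initial point $z_0$, initial weights $a^0\le L$ and an integer $m\ge0$. Set $\hat z=z_0$. At \emph{level} $l=0,1,2,\dots$, it does the following with $a=a^l$.
\begin{enumerate}
\item Compute $S_a(z_0)$ and $S_a(\hat z)$. Choose $u_0\in\{z_0,\hat z\}$ to minimize $\|u_0-S_a(u_0)\|_a$, and set $u_1=S_a(u_0)$.

\item Compute $u_{j+1}=S_a(u_j)$ for $j=1,2,\dots$, until
\begin{equation}\label{test}
\|u_{j+1}-u_j\|_a>\tfrac12\|u_j-u_{j-1}\|_a .
\end{equation}

\item Set $\hat z=u_{j+1}$ and $D=u_j-u_{j+1}$. Call the block $x$ \emph{dominant} if $a_x\|D_x\|^2\ge a_y\|D_y\|^2$, and the block $y$ dominant otherwise. To obtain $a^{l+1}$, halve both weights if $l<m$, and only the weight of the dominant block if $l\ge m$.
\end{enumerate}
A level lasts forever if \eqref{test} never occurs. The \emph{outputs} are the points $u_1,u_2,\dots$ of the successive levels. We say that the method \emph{reaches accuracy $\eps$} at an output if this output and all later ones are $\eps$-accurate.

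\subsection{Energy Estimations}
Put $\eta=1/32$. The function $e_a$ is $1$-Lipschitz for $\|\cdot\|_a$, and $e_a(R_az)\le e_a(z)$ by Lemma \ref{L:prox}. Hence \eqref{inner} implies
\begin{equation}\label{basic}
(1-\eta)e_a(z)\le\|z-S_a(z)\|_a\le(1+\eta)e_a(z),\qquad e_a(S_a(z))\le(1+\eta)e_a(z).
\end{equation}

The next lemma is the reason why no search over pairs of weights is needed. Its conclusion about one weight holds however large the ratio between the other weight and its own modulus may be.

\begin{lemma}\label{L:blame}
If a level with weights $a$ ends and $x$ is dominant, then $a_x\ge\delta_x/32$. If $y$ is dominant, then $a_y\ge\delta_y/32$.
\end{lemma}

\begin{proof}
Let $j$ satisfy \eqref{test}, and put $e=e_a(u_{j-1})$, $w=R_au_{j-1}$ and $d=w-R_aw$. Since $I-R_a$ is nonexpansive, \eqref{inner} and \eqref{basic} give
\[
\|D-d\|_a\le\|u_j-w\|_a+\|u_{j+1}-R_au_j\|_a\le\eta(2+\eta)e .
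\]
We have $e>0$, for otherwise $u_{j-1}=u_j=u_{j+1}$, contrary to \eqref{test}. By \eqref{test} and \eqref{basic}, $\|D\|_a>(1-\eta)e/2$. If $x$ is dominant, it follows that
\[
\sqrt{a_x}\,\|d_x\|\ge\Big(\frac{1-\eta}{2\sqrt2}-\eta(2+\eta)\Big)e\ge\frac e4 .
\]
On the other hand, $\delta_x\|d_x\|^2\le2e^2$ by Lemma \ref{L:prox}(i). Hence $\delta_x\le32a_x$. The other case is symmetric.
\end{proof}

Write $\vartheta_l=\max\{1,\,a^l_x/\delta_x,\,a^l_y/\delta_y\}$.

\begin{lemma}\label{L:count}
Let $\Lambda$ be a real number such that $\vartheta_l\le2^{\Lambda-l}$ at every level that the method enters. Consider an output at level $k$ that is not $\eps$-accurate. Let $n_l$ be the number of outputs produced at level $l$, up to and including this one. Then
\[
n_l+\dots+n_k\le4(\Lambda-l)+5+\log_2\frac1\eps\qquad(0\le l\le k).
\]
\end{lemma}

\begin{proof}
Let $E_l=e_{a^l}(u_0)$, where $u_0$ is the starting point of level $l$. Suppose that this level has produced $u_1,\dots,u_n$. If $n\ge2$, then $\|u_{n-1}-u_{n-2}\|_{a^l}\le2^{2-n}\|u_1-u_0\|_{a^l}$. By \eqref{basic},
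\begin{equation}\label{within}
\max\{e_{a^l}(u_{n-1}),e_{a^l}(u_n)\}\le\frac{(1+\eta)^3}{1-\eta}\,2^{2-n}E_l\le5\cdot2^{-n}E_l .
\end{equation}
This also holds for $n=1$. The choice in Step 1 gives $E_l\le\frac{33}{31}\min\{e_{a^l}(z_0),e_{a^l}(\hat z)\}$. Together with \eqref{within} and Lemma \ref{L:prox}(ii), this yields
\begin{equation}\label{between}
E_l\le\tfrac{33}{31}\sqrt{\vartheta_l}\,\|z_0-z^*\|_\delta\quad(l\le k),\qquad
E_{l+1}\le8\cdot2^{-n_l}E_l\quad(l<k).
\end{equation}

Let $u_n$, with $n=n_k$, be the output in question, and put $a=a^k$ and $w=R_au_{n-1}$. Since $a(u_{n-1}-w)\in Tw$, Lemma \ref{L:pair} gives $\|w-z^*\|_\delta\le4\sqrt{\vartheta_k}\,e_a(u_{n-1})$. Using the second inequality in \eqref{inner}, and then \eqref{within} and \eqref{between}, we obtain
\[
\|u_n-z^*\|_\delta\le25\sqrt{\vartheta_k}\,2^{-n_k}E_k
\le32\sqrt{\vartheta_k\vartheta_l}\;8^{k-l}\,2^{-(n_l+\dots+n_k)}\|z_0-z^*\|_\delta .
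\]
As $\vartheta_k\ge1$, we have $k\le\Lambda$, so $\sqrt{\vartheta_k\vartheta_l}\,8^{k-l}\le2^{4(\Lambda-l)}$. The left side exceeds $\eps\|z_0-z^*\|_\delta$, and the claim follows.
\end{proof}

\begin{remark}\label{R:count}
Under the hypothesis of Lemma \ref{L:count}, only finitely many outputs fail to be $\eps$-accurate. Up to the last of them, level $l$ uses $n_l+1\le2n_l$ evaluations of $S_{a^l}$. The method reaches accuracy $\eps$ after at most two further evaluations. If no output fails, two evaluations suffice in all.
\end{remark}

\subsection{Convergence Analysis}
We first count the three oracles separately.

\begin{theorem}\label{T:separate}
Assume \eqref{H}. Run the method with $m=0$ and $a^0=L$ or, more generally, with any $a^0$ such that $\delta\le a^0\le L$. For every $\eps\in(0,1/2]$, it reaches accuracy $\eps$ with
\[
N_f\lesssim\sqrt{\kappa_f}\,\log\frac{\kappa_g}\eps,\qquad
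N_g\lesssim\sqrt{\kappa_g}\,\log\frac{\kappa_f}\eps,\qquad
N_A\lesssim\kappa_A\log\frac1\eps+\log\frac{\kappa_f\kappa_g}\eps .
\]
In particular, all three counts have the orders \eqref{opt} if $\kappa_A\ge1$ and $\eps\le1/(\kappa_f\kappa_g)$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:blame}, $a^l\ge\delta/64$ at every level. Each change of level halves $a_xa_y$. Hence there is $\Lambda\le\log_2(4096\kappa_f\kappa_g)$ such that
\[
2^{\Lambda-l}=\frac{64a^l_x}{\delta_x}\cdot\frac{64a^l_y}{\delta_y}.
\]
Both factors are at least $1$, so $\vartheta_l\le2^{\Lambda-l}$, and Lemma \ref{L:count} applies. By \eqref{cost}, the two further evaluations in Remark \ref{R:count} fit within the asserted bounds. It remains to count the calls up to the last inaccurate output.

At level $l$, an evaluation of $S_{a^l}$ uses $\lesssim1+\kappa_A2^{-(\Lambda-l)/2}$ products. Thus
\[
N_A\lesssim\sum_ln_l+\kappa_A\sum_{l\le\Lambda}2^{-(\Lambda-l)/2}\Big(\Lambda-l+\log\frac1\eps\Big)
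\lesssim\log\frac{\kappa_f\kappa_g}\eps+\kappa_A\log\frac1\eps .
\]

For $N_f$, group the levels by the value of $i=\log_2(64a^l_x/\delta_x)$. These values are nonnegative and differ by integers. At the first level $l$ of a group, $\Lambda-l\le i+\log_2(64\kappa_g)$. By Lemma \ref{L:count}, the group contains $\lesssim i+\log(\kappa_g/\eps)$ evaluations of $S_a$, and each one uses $\lesssim\sqrt{\kappa_f}\,2^{-i/2}$ gradients of $f$. Summing over $i$ gives the bound for $N_f$. The bound for $N_g$ is symmetric.
\end{proof}

For the total count, the additive terms can be removed. It suffices to halve both weights for as long as the gradients dominate the cost.

\begin{theorem}\label{T:total}
Assume \eqref{H}. Run the method with $a^0=L$ and with the least integer $m\ge0$ such that $2^mL_A^2\ge L_fL_g$. For every $\eps\in(0,1/2]$, it reaches accuracy $\eps$ with
\[
N_f+N_g+N_A\lesssim\big(\sqrt{\kappa_f}+\sqrt{\kappa_g}+\kappa_A\big)\log\frac1\eps .
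\]
The number of proximal steps satisfies the same bound.
\end{theorem}

\begin{proof}
Set
\[
K=\sqrt{\kappa_f}+\sqrt{\kappa_g}+\kappa_A,\quad
\nu=\frac{L_A^2}{L_fL_g},\quad \beta=2^m\nu,\quad
X_l=\frac{L_f}{a^l_x},\quad Y_l=\frac{L_g}{a^l_y}.
\]
Then $\kappa_A^2=\nu\kappa_f\kappa_g$ and $\beta\ge1$, while $\beta\le2$ if $m>0$. For $l\le m$ we have $X_l=Y_l=2^l$. For $l\ge m$ we have $X_lY_l=2^{l+m}$ and $X_l,Y_l\ge2^m\ge1/\nu$. In both cases, each of $X_l$, $Y_l$ and $\nu X_lY_l$ is at most $\beta2^l$. By \eqref{cost}, an evaluation of $S_{a^l}$ uses $\lesssim\sqrt{\beta2^l}$ oracle calls.

We claim that, at every level entered,
\begin{equation}\label{claim}
\beta2^l\vartheta_l\le4096K^2 .
\end{equation}
By symmetry, assume $\kappa_f\ge\kappa_g$. Lemma \ref{L:blame}, applied to the preceding level if there is one, shows that $2^l\le64\kappa_f$ at every level $l\le m$ that is entered. If $l<m$, then $\vartheta_l=\max\{1,\kappa_f2^{-l}\}$, so $\beta2^l\vartheta_l\le128\kappa_f$. If $l\ge m$, the same lemma gives
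\[
X_l\le64\kappa_f,\qquad Y_l\le\max\{2^m,64\kappa_g\}.
\]
Since $\beta2^l=\nu X_lY_l$ and $\vartheta_l=\max\{1,\kappa_f/X_l,\kappa_g/Y_l\}$, we get
\[
\beta2^l\vartheta_l\le64\nu\kappa_f\max\{2^m,64\kappa_g\}\le\max\{128\kappa_f,\,4096\kappa_A^2\}.
\]
In the last step we used that $2^m>64\kappa_g$ forces $m>0$. This proves \eqref{claim}.

Lemma \ref{L:count} therefore applies with $2^\Lambda=4096K^2/\beta$, and an evaluation at level $l$ costs $\lesssim K2^{-(\Lambda-l)/2}$. By Remark \ref{R:count},
\[
N_f+N_g+N_A\lesssim K+K\sum_{l\le\Lambda}2^{-(\Lambda-l)/2}\Big(\Lambda-l+\log\frac1\eps\Big)\lesssim K\log\frac1\eps . \qedhere
\]
\end{proof}

\begin{remark}[Optimality]
The problems satisfying \eqref{H} with a given $\delta$ include those with $(\mu_f,\mu_g)=\delta$. By the lower bounds recalled after \eqref{opt}, Theorem \ref{T:total} is optimal up to an absolute factor whenever $\kappa_f,\kappa_g,\kappa_A\ge4$, even among methods that know $\delta$.
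\end{remark}

\begin{remark}[Unknown Lipschitz constants]
In Theorem \ref{T:separate}, one may define $n_f,n_g,n_A$ from positive guesses $\ell_f,\ell_g,\ell_A$, initially at most $L_f,L_g,L_A$. The proof of \eqref{gap} remains valid provided that
\[
\ip{\nabla f(\bar x_k)-\nabla f(\xi_k)}{\bar x_k-\xi_k}\le\tfrac{\ell_f}2\|\bar x_k-\xi_k\|^2,
\]
that the same holds for $g$, and that $A$ and $A^*$ expand the two blocks of $\bar v_k-\zeta_{k-1}$ by at most $\ell_A$. If one of these tests fails, double the corresponding guess and repeat the evaluation of $S_a$. The guesses never exceed four times the true constants. In terms of the initial guesses, there are at most $6+\log_2\frac{L_fL_gL_A}{\ell_f\ell_g\ell_A}$ repetitions, and the theorem holds with this number added to each logarithm. If $f$ and $g$ are strongly convex and $\delta=(\mu_f,\mu_g)$, any difference quotient $\|\nabla f(x)-\nabla f(x')\|/\|x-x'\|$ is an admissible $a^0_x$ and $\ell_f$, and likewise for $g$. Any nonzero $\|Ax\|/\|x\|$ serves as $\ell_A$. In that case no problem constant has to be supplied.
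\end{remark}

\begin{remark}[Vanishing moduli]
Suppose that a saddle point $z^*$ exists, but that $\delta_x$ or $\delta_y$ may be zero, and let $R=\|z_0-z^*\|_L$. Add $\frac\eps2\|z-z_0\|_L^2$ to $F$. The new problem satisfies \eqref{H} with the constants $2L$ and $\delta/2+\eps L$. By monotonicity, its solution $z_\eps$ satisfies $\|z_\eps-z_0\|_L\le R$, so $Tz_\eps$ contains a vector $r$ with $\|r\|_{L^{-1}}\le\eps R$. Theorem \ref{T:separate}, with accuracy $\eps^2$, gives $\|z-z_\eps\|_L\le\eps R$ after
\[
N_A\lesssim\bigg(1+\frac{L_A}{\sqrt{(\delta_x+\eps L_f)(\delta_y+\eps L_g)}}\bigg)\log\frac1\eps
\]
products. Up to the logarithm, the dependence on $\eps$ is $\eps^{-1}$, $\eps^{-1/2}$ or constant, according to whether none, one or both of the moduli are positive. The method is not told which case it faces.
\end{remark}

\subsection{The Affinely Constrained Case}
Suppose that $q=0$, and that $y_0$ and all values of $\nabla g$ lie in $\Y_0=\overline{\ran A}$. Then the method never leaves $\X\times\Y_0$, and the second half of \eqref{H} is needed only on $\Y_0$. The same applies to $x$. In this way our results also cover the rank deficient problems allowed in \cite{KB}.

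The main example is the minimization of $f(x)$ subject to $Ax=b$, for which $g=\ip b\cdot$ and $p=q=0$.

\begin{corollary}\label{C:affine}
Let $b\in\ran A$, and let $\sigma\in(0,L_A]$ satisfy $\|A^*y\|\ge\sigma\|y\|$ on $\ran A$. Assume that $f+\frac{L_f}{2L_A^2}\|A\cdot-b\|^2$ is $\mu$-strongly convex, with $0<\mu\le L_f$; this holds if $f$ itself is $\mu$-strongly convex. Put $\kappa=L_f/\mu$ and $\chi=L_A/\sigma$. With $y_0=0$, $m=0$ and $a^0=(L_f,L_g)$, where $L_g=L_A^2/L_f$, the method reaches accuracy $\eps$ for the weights $\delta=(\mu,\sigma^2/L_f)$ with
\[
N_f\lesssim\sqrt\kappa\,\log\frac\chi\eps,\qquad N_A\lesssim\chi\sqrt\kappa\,\log\frac1\eps .
\]
\end{corollary}

\begin{proof}
Condition \eqref{H} holds on $\X\times\Y_0$, with $\kappa_f=\kappa$, $\kappa_g=\chi^2$ and $\kappa_A=\chi\sqrt\kappa$. Apply Theorem \ref{T:separate}, and note that $\log(\kappa_f\kappa_g)\le2\kappa_A$.
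\end{proof}

For $\eps\le1/\chi$, these are the optimal orders obtained in \cite{SCKR} for strongly convex $f$, with $\mu$ and $\sigma$ known.

\section{Limits of Adaptivity}\label{S:limits}

\subsection{The Additive Term in the Gradient Counts}
It is natural to ask whether the three counts \eqref{opt} can hold simultaneously for every $\eps$ without knowledge of $\delta$. For span methods they cannot, even if $A=0$ and $p=q=0$. Here a \emph{span method} starts at $0$. The $x$ component of each of its queries and outputs lies in the span of the gradients of $f$ received so far, and likewise for $y$ and $g$. The method of Section \ref{S:adaptive}, started at $0$, is of this kind.

\begin{theorem}\label{T:log}
Fix $\kappa_f\ge4$ and $M\ge1$. Consider smooth problems on $\ell^2\times\ell^2$ with $A=0$ and $\delta=(\mu_f,\mu_g)$, and a deterministic span method that is given $L_f$, $L_g$ and $\mu_f$, but not $\mu_g$. Suppose that, for every such problem and every $\eps\le1/2$, it outputs an $\eps$-accurate point within
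\[
M\sqrt{\kappa_g}\,\log(\kappa_f\kappa_g/\eps)
\]
evaluations of $\nabla g$. Then there are problems with arbitrarily large $\kappa_g$ on which it evaluates $\nabla f$ at least $\frac1{128M}\sqrt{\kappa_f}\log\kappa_g$ times before its first $\frac14$-accurate output.
\end{theorem}

\begin{proof}
Let $f$ be Nesterov's quadratic \cite[Section 2.1.4]{Nes04},
\[
f(x)=\frac{L_f-\mu_f}8\Big(x_1^2+\sum_{i\ge1}(x_i-x_{i+1})^2-2x_1\Big)+\frac{\mu_f}2\|x\|^2 .
\]
Its minimizer is $x^*=(\lambda^i)_{i\ge1}$, where $\lambda=\frac{\sqrt{\kappa_f}-1}{\sqrt{\kappa_f}+1}\ge e^{-4/\sqrt{\kappa_f}}$. After $N$ evaluations of $\nabla f$, only the first $N$ coordinates of $x$ can be nonzero. Hence
\begin{equation}\label{chain}
\|x-x^*\|\ge e^{-4N/\sqrt{\kappa_f}}\|x^*\| .
\end{equation}

Write $d_i=2y_i-y_{i+1}$, and define
\[
g_\infty(y)=\sum_{i\ge1}d_i^2-y_1,\qquad
g_n(y)=\sum_{i<n}d_i^2+16^{-n}y_n^2+\sum_{i>n}y_i^2-y_1 .
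\]
The triangle inequality gives $\|y\|^2\le\sum_id_i^2\le9\|y\|^2$. Applied to the truncation of $y$, it also gives
\begin{equation}\label{trunc}
\sum_{i\le n}y_i^2\le\sum_{i<n}d_i^2+4y_n^2\le9\sum_{i\le n}y_i^2 .
\end{equation}
We may therefore take $L_g=18$ for all these functions, $\mu_g=2$ for $g_\infty$, and $\mu_g=16^{-n}/2$ for $g_n$.

Since $y_1=\sum_{i<n}2^{-i}d_i+2^{1-n}y_n$, the minimizer $y^*$ of $g_n$ has $d_i=2^{-i-1}$ for $i<n$, $y^*_n=8^n$, and $y_i^*=0$ for $i>n$. By \eqref{trunc}, $\|y^*\|^2\le5(y_n^*)^2$. Moreover, $\mu_g(y^*_n)^2=4^n/2\to\infty$. For large $n$ we thus have $\|z^*\|_\delta^2<16\mu_g(y_n^*)^2$, and no point with $y_n=0$ is $\frac14$-accurate for $(f,g_n)$.

Run the method on $(f,g_\infty)$, where $\kappa_g=9$, and take $\eps=e^{-n/(4M)}$. For large $n$, it outputs an $\eps$-accurate point after at most $3M\log(9\kappa_f)+3n/4<n$ evaluations of $\nabla g$. By \eqref{chain}, the number $N$ of evaluations of $\nabla f$ made by then satisfies
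\[
N\ge\frac{\sqrt{\kappa_f}}4\Big(\frac n{4M}-C_0\Big)\ge\frac{n\sqrt{\kappa_f}}{32M}
\]
for large $n$, with $C_0$ independent of $n$. Each evaluation of $\nabla g$ reveals at most one new coordinate. Up to this output, all $y$ components are therefore supported on the first $n-1$ coordinates, where $\nabla g_n=\nabla g_\infty$. The run on $(f,g_n)$ is identical so far, and has produced no $\frac14$-accurate output. For that problem, $\log\kappa_g=\log(36\cdot16^n)\le4n$ when $n$ is large.
\end{proof}

\subsection{The Convex Case}
For convex problems, a method that is given the sizes $D_x$ and $D_y$ of the primal and dual domains achieves an error of order $L_fD_x^2/N^2+L_AD_xD_y/N$ after $N$ steps \cite{CLO}. In unconstrained minimization, Nesterov's method attains the first term with $D_x$ replaced by the unknown distance to a minimizer. For affinely constrained problems and $z_0=0$, one might therefore hope for an adaptive method whose output $\hat x$ satisfies
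\begin{equation}\label{hope}
|f(\hat x)-f(x^*)|\lesssim\frac{L_f\|x^*\|^2}{N^2}+\frac{L_A\|x^*\|\|y^*\|}N .
\end{equation}

\begin{theorem}\label{T:dist}
Let $N\ge1$, and let $f(x)=\frac12(x_1-1)^2$ on $\R^{2N+2}$. Consider a deterministic method that knows $f$ and makes at most $N$ queries $(x,y)\mapsto(Ax,A^*y)$. There is a square matrix $A$ with $\|A\|\le2$ such that the problem $\min\{f(x):Ax=0\}$ has a primal dual solution with
\[
\|x^*\|\|y^*\|=0,\qquad\|x^*\|^2+\|y^*\|^2=N+1,
\]
while the output satisfies $|f(\hat x)-f(x^*)|\ge1/4$. Thus \eqref{hope} fails by a factor of order at least $N$.
\end{theorem}

\begin{proof}
Put $n=N+1$. For orthonormal families $(u_i)_{i\le n}$ and $(v_i)_{i\le n}$, with $u_1$ the first coordinate vector, and for $\theta\in\{0,1\}$, let
\[
A_\theta x=\sum_{i<n}\ip{u_i-u_{i+1}}{x}v_i+\theta\ip{u_n}{x}v_n .
\]
Then $\|A_\theta\|\le2$. We choose the families by a resisting oracle \cite{NY}. On receiving the $k$th query $(x^k,y^k)$, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k,x^1,\dots,x^k$, and $v_k$ orthogonal to $v_1,\dots,v_{k-1},y^1,\dots,y^k$. At the end, choose $v_n$ orthogonal to the other $v_i$ and to all the $y^k$. The dimension permits these choices, and
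\[
A_\theta x^k=\sum_{i\le k}\ip{u_i-u_{i+1}}{x^k}v_i,\qquad
A_\theta^*y^k=\sum_{i<k}\ip{v_i}{y^k}(u_i-u_{i+1}).
\]
These answers involve only vectors already chosen, and do not depend on $\theta$. Neither, then, does $\hat x$.

For $\theta=0$, a solution is $x^*=\sum_iu_i$, $y^*=0$, with value $0$. For $\theta=1$, a solution is $x^*=0$, $y^*=\sum_iv_i$, because $A_1^*y^*=u_1=-\nabla f(0)$; its value is $1/2$. The number $f(\hat x)$ is at distance at least $1/4$ from one of these two values.
\end{proof}

\section{Conclusions}
Under \eqref{H}, and given upper bounds on the Lipschitz constants, ignorance of the strong convexity parameters and of the small singular values of the coupling costs only an absolute factor in the total oracle complexity. When the oracles are counted separately, the cost is additive and independent of the accuracy, and deterministic span methods cannot avoid it. Unknown primal and dual distances, in contrast, can cost a deterministic method a polynomial factor. We have not optimized the absolute constants, which are large. It remains open whether a single loop method, or a smooth closed loop version of \eqref{PD}, can achieve the same guarantees.

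\end{document}
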